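# Contextual Gaussian Process Bandits with Unknown Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sequential decision problems combine a complicated context with a continuous decision. The neural network-accompanied Gaussian process (NN-AGP) of Zhang et al. models the reward as the inner product of a network of the context and a multi-output Gaussian process of the decision. Its regret guarantee $\tilde O(\sqrt{T\gamma_T})$ requires the network to be known. In this work, we remove that requirement for Matérn and radial basis function kernels, and show that learning the network has only an additive cost. With $W$ unknown weights, the expected regret is $\tilde O(T^\alpha+\sqrt{WT})$, where $\alpha$ is explicit. For Matérn kernels, $\alpha$ is strictly below the exponent previously obtained with a known network, except in one boundary case. We also prove lower bounds. Up to logarithms, they determine the optimal dependence on $T$ for fixed non-degenerate architectures at every smoothness $\nu>1$, and for Hölder context maps bounded away from zero when $\nu>2$.

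## 1 Introduction

In pricing, treatment planning and the control of service systems, an agent observes a context, takes a continuous decision and receives a noisy reward. Gaussian processes (GP's) describe uncertainty about the decision well [2, 3], while neural networks are better suited to complicated contexts. The NN-AGP model of Zhang, He, Righter, Shen and Zheng [1] combines the two by writing the reward as $g(\theta)^\top p(x)$, with a network $g$ and a multi-output GP $p$.

The main theorem of [1] bounds the regret by $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain. It leaves two gaps. First, it assumes that $g$ is known, although the network is there to be learned. The extension in [1, Theorem 4] assumes an approximation error $o(1/t)$ in round $t$ and still gives a superlinear bound. Second, for Matérn smoothness $\nu$ and decision dimension $d$, the bound is $\tilde O(T^{(\nu+d)/(2\nu+d)})$, with no matching lower bound.

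**Contribution.** We address both gaps by sampling the network from its posterior. Our results are as follows:

1. For an unknown $g$ in any class with finite covering numbers, the regret is at most the *sum* of a GP term and a network term (Theorem 1). When $g$ is bounded away from zero, the approximation error enters through its square.
2. The GP term is $\tilde O(T^\alpha)$. For example, when $\nu=5/2$, $d=10$ and the network has three outputs, the exponent falls from $5/6$ with a known network to $5/8$ with an unknown one.
3. The exponent $\alpha$ is optimal for every $\nu>1$. For $\nu>2$, the network term is optimal as well on natural parametric and nonparametric classes (Theorem 2 and Section 4).

### 1.1 Related work

Information gain bounds originate in [2] and were extended to contexts in [3]; see [4, 6] for the Matérn rate. Without contexts, regret $\tilde O(\sqrt T)$ is known for GP sample paths in one dimension [5], for sufficiently smooth kernels [6], and for all $\nu>2$, both with high probability [7] and in expectation [8]. These analyses use a known kernel and a single objective. The general lower bound of [9] concerns worst-case functions in a reproducing kernel Hilbert space, and so does not apply here.

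Each candidate network defines a different prior. The bound for mixture priors in [10] is polynomial in the number of candidates. Methods for general reward classes [11, 12] multiply the complexity of the class by the dimension of the decision features, which grows polynomially in $T$ for Matérn kernels. Contextual continuum bandits without the inner product structure are studied in [13].

Our proofs borrow several ideas. We use the information ratio and its linear decoupling inequality [14], compressed learning targets [15], information about the model in contextual problems [16], and minimax duality [19]. Our partitions combine zooming [17] with local polynomials [18]. Near-optimal cells of one smooth sample path are counted in [8]. Cameron–Martin shifts are a standard tool for persistence probabilities [20], and the exponent in Lemma 3 parallels Molchan's theorem on the Burgers equation [21]. The lower bounds for $\nu>2$ build on the quadratic constructions of [5, 22, 23].

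## 2 Main procedure

In round $t$ the agent observes $\theta_t\in\Theta$, selects $x_t\in\mathcal X\subset\mathbb R^d$ and receives
$$y_t=f_t(x_t)+\epsilon_t,\qquad f_t(x)=g(\theta_t)^\top p(x).$$
Here $p$ is a centered $\mathbb R^m$-valued GP with known covariance $\mathcal K$, and the noise is independent $\mathcal N(0,\sigma_\epsilon^2)$ with known $\sigma_\epsilon>0$. The agent knows only that $g$ belongs to a class $\mathcal G$. The cumulative regret is
$$\mathcal R_T=\sum_{t=1}^T\Big(\max_{\mathcal X}f_t-f_t(x_t)\Big).$$

We call $\omega=(g,\theta_1,\theta_2,\ldots)$ an *instance*. It is either fixed or drawn from a prior $\Pi$, independently of $p$ and the noise. Given $g$, the reward is a GP. Bayes' rule therefore gives the posterior from the data $\mathcal D_{t-1}=(\theta_i,x_i,y_i)_{i<t}$.

**Proposition 1.** *Let $K_g=[g(\theta_i)^\top\mathcal K(x_i,x_j)g(\theta_j)]_{i,j<t}+\sigma_\epsilon^2I$ and $\mathbf y=(y_i)_{i<t}$. Given $\mathcal D_{t-1}$ and $\theta_t$, the law of $g$ is proportional to*
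$$\det(K_g)^{-1/2}\exp\big(-\tfrac12\mathbf y^\top K_g^{-1}\mathbf y\big)\,\Pi(dg\mid\theta_1,\ldots,\theta_t).\tag{1}$$
*Given $g$ as well, $p$ follows the usual GP posterior.*

The weight in (1) is the likelihood that [1] maximizes to train the network. We sample from it instead, and call the resulting Thompson sampling rule *NN-AGP posterior sampling* (NN-AGP-PS). Ties between maximizers are always broken by one fixed measurable rule.

> **Algorithm 1** NN-AGP-PS
>
> **Input:** a prior $\Pi$. **For** $t=1,2,\ldots$:
> 1. Observe $\theta_t$ and draw $\tilde g$ from (1).
> 2. Draw $\tilde p$ from the GP posterior associated with $\tilde g$.
> 3. Select $x_t=\arg\max_{x\in\mathcal X}\tilde g(\theta_t)^\top\tilde p(x)$ and observe $y_t$.

If the contexts are independent of $g$, the algorithm does not need their law.

## 3 Statistical properties

### 3.1 Specification of the model

We take $\mathcal K(x,x')=\sum_jA_jk_j(x-x')$, a finite sum with positive semi-definite matrices $A_j$, as in [1, Section 3.1]. Each $k_j$ is a Matérn kernel of smoothness $\nu_j>1$ or a radial basis function (RBF) kernel, for which we put $\nu_j=\infty$. We let $\nu=\min_j\nu_j$ and assume that
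$$\textstyle\sum_{j:\,\nu_j=\nu}A_j\ \text{ is positive definite.}\tag{2}$$
When all $\nu_j$ agree, (2) can always be arranged by projecting $g$ onto the range of $\sum_jA_j$.

The class $\mathcal G$ enters through three quantities.

**Definition 1.**

- $N(\eta)$ is the least number of balls of radius $\eta$, centered in $\mathcal G$, that cover $\mathcal G$ in the norm $\sup_\theta|g(\theta)|$.
- $\underline g=\inf_{g\in\mathcal G,\theta\in\Theta}|g(\theta)|$, which may be zero.
- $d_{\mathcal G}\le m-1$ is a number such that, for all $g\in\mathcal G$ and $\rho\in(0,1]$, the directions $\{g(\theta)/|g(\theta)|:g(\theta)\ne0\}$ are covered by $C_{\mathcal G}\rho^{-d_{\mathcal G}}$ balls of radius $\rho$.

The choice $d_{\mathcal G}=m-1$ is always valid, with $C_{\mathcal G}$ depending only on $m$. With $s=\min\{d,d_{\mathcal G}\}$, define
$$\alpha=\begin{cases}\dfrac{\nu+s(\nu-1)}{2\nu+s(\nu-1)},&1<\nu\le2,\\[3mm]\dfrac{2\nu-2+s}{4\nu-4+s},&2<\nu<\infty,\\[3mm]1/2,&\nu=\infty.\end{cases}\tag{3}$$
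Finally, $\gamma_T$ is the maximum information gain of the kernel $g(\theta)^\top\mathcal K(x,x')g(\theta')$, maximized over $g\in\mathcal G$.

### 3.2 Cumulative regret

**Theorem 1.** *Suppose the following.*

1. *$\mathcal X\subseteq[0,1]^d$ is convex and compact.*
2. *The covariance of $p$ is as in Section 3.1.*
3. *Every $g\in\mathcal G$ is measurable with $|g|\le1$, and $N(\eta)<\infty$ for all $\eta>0$.*

*For $T\ge2$ let*
$$B_T=C(\log T)^C\left[\min\Big\{T^\alpha,\sqrt{T(1+\gamma_T)}\Big\}+\inf_{\eta>0}\Big\{\sqrt{T\log N(\eta)}+\frac{T\eta^2}{\eta+\underline g}\Big\}\right].$$
*For a constant $C$ depending only on $\mathcal X,\mathcal K,\sigma_\epsilon$ and $C_{\mathcal G}$:*

*(a) For every prior $\Pi$, NN-AGP-PS satisfies $\mathbb E\mathcal R_T\le B_T$ for all $T\ge2$.*

*(b) For every $T\ge 2$, there is an algorithm with $\mathbb E\mathcal R_T\le B_T$ for every fixed $g\in\mathcal G$ and every fixed context sequence.*

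The algorithm in (b) draws a prior at random and then runs NN-AGP-PS on rounded contexts. The unit cube and the bound $|g|\le1$ are normalizations.

The proof is in the supplements. Its main difficulty is that the posterior of the reward is no longer Gaussian. We show that the information ratio is nevertheless polylogarithmic, because each reward function has few near-optimal cells. The regret is then controlled by the number of bits that describe a good policy. The bits for $g$ and the bits for $p$ add.

We close with a comparison. If $\mathcal G$ is a singleton, the infimum vanishes and we are in the setting of [1, Theorem 1]. For Matérn kernels, $\alpha\le(\nu+d)/(2\nu+d)$, with equality only when $\nu=2$ and $s=d$. The exponent stops growing with $d$ once $d\ge m-1$, and for fixed $s>0$ it is largest at $\nu=2$.

### 3.3 Lower bounds

Let $\mathfrak R_T(\mathcal G)$ be the infimum over algorithms of the supremum of $\mathbb E\mathcal R_T$ over fixed instances. Theorem 1 gives $\mathfrak R_T(\mathcal G)\le B_T$.

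**Theorem 2.** *Suppose that the conditions of Theorem 1 hold, $\mathcal X$ has nonempty interior, and $T$ is large.*

*(i) Let $\nu<\infty$ and $s\in\{1,\ldots,d\}$. Suppose that for some $g\in\mathcal G$ there is a $C^1$ map $\iota$ from a neighborhood of $0\in\mathbb R^s$ into $g(\Theta)$ such that $\iota(0),\partial_1\iota(0),\ldots,\partial_s\iota(0)$ are linearly independent. Then, with $\alpha$ given by (3),*
$$\mathfrak R_T(\mathcal G)\ge c\,T^\alpha(\log T)^{-C}.$$

*(ii) Let $\nu\in(2,\infty]$, $m\ge2$ and $u_0\in\mathbb R^m\setminus\{0\}$. Suppose that there are $M\le T$ contexts at which $\mathcal G$ realizes every assignment of values in the ball $B(u_0,\eta)$. Then*
$$\mathfrak R_T(\mathcal G)\ge c\min\{T\eta^2,\sqrt{MT}\}.$$

*The constants $c,C>0$ do not depend on $T$, $M$ or $\eta$.*

## 4 Examples

### 4.1 Networks with unknown weights

**Corollary 1.** *Let $\mathcal G$ be indexed by weights in a subset of $[-B,B]^W$. Suppose that the output is $B'$-Lipschitz in the weights for the maximum norm, uniformly in $\theta$. Then*
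$$\mathfrak R_T(\mathcal G)\le C(\log T)^C\Big(T^\alpha+\sqrt{WT\log(1+2BB'T)}\Big).$$

This follows by taking $\eta=1/T$, since $N(1/T)\le(1+2BB'T)^W$.

Both terms are needed. Suppose that $m\ge2$, and that some ReLU network in $\mathcal G$ is affine on an open set of contexts where its values span $\mathbb R^m$. Then Theorem 2(i) applies with $s=\min\{d,m-1\}$. Also, a ReLU network with $W=O(M)$ weights can linearly interpolate arbitrary values at $M$ points of a segment. For such classes and $\nu>2$, Theorem 2(ii) gives $\Omega(\sqrt{WT})$ when $M\le T$.

### 4.2 Hölder context maps

Hölder maps are the setting of [1, Theorem 4].

**Corollary 2.** *Let $\Theta=[0,1]^{d'}$, $m\ge2$, $\beta\ge1$ and $\mathcal G=\{g:\|g\|_{C^\beta}\le1,\ |g|\ge1/4\}$. Let $\mathcal X$ have nonempty interior, and put $s=\min\{d,d',m-1\}$. For $\nu\in(2,\infty]$,*
$$\mathfrak R_T(\mathcal G)=\tilde\Theta\Big(T^\alpha+T^{\frac{2\beta+d'}{4\beta+d'}}\Big).$$
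*The upper bound holds for all $\nu>1$.*

*Proof.* The maps $g/|g|$ are uniformly Lipschitz, so $d_{\mathcal G}=\min\{d',m-1\}$ is valid. Also, $\log N(\eta)\le C\eta^{-d'/\beta}$ by [24]. Put $\rho=T^{-1/(4\beta+d')}$ and $\eta=c\rho^\beta$. Theorem 1 then gives the upper bound.

Fix $u_0$ with $|u_0|=1/2$. A small affine perturbation of $u_0$ satisfies the condition of Theorem 2(i). Adding disjoint smooth bumps of width $\rho$ to $u_0$ realizes all values in $B(u_0,\eta)$ at $M\asymp\rho^{-d'}$ contexts, so Theorem 2(ii) applies. ∎

## 5 Conclusion & impact

The NN-AGP model keeps its regret guarantee when the network is learned, and the costs of its two components add. A richer context model therefore does not multiply the cost of exploring the decision space.

There are limitations. Unlike [1, Theorem 1], our bounds are in expectation and are restricted to Matérn and RBF components. Markov's inequality gives probability $1-\delta$ at the price of a factor $1/\delta$. We assume exact posterior sampling and make no claim of computational efficiency. For $1<\nu\le2$, we have not shown that the network term is optimal.

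# Supplementary Materials

Section 6.1 establishes four properties of the GP. Sections 6.2 and 6.3 prove the two theorems.

## 6 Proof

We write $\ell=\log T$ and assume that $T$ exceeds a constant, since Theorem 1 is otherwise trivial. The constants $c,C$ may change from line to line. For $\nu<\infty$ put
$$\kappa=\min\{\nu,2\},\qquad \zeta=\max\{\nu,2\nu-2\},\qquad D=s(\kappa-1),$$
so that $\alpha=(\zeta+D)/(2\zeta+D)$.

For a function $F$, let $\Delta_F(x)=\max_{\mathcal X}F-F(x)$ on $\mathcal X$. For $w\in\mathbb R^m$, let $F_w=w^\top p$ and $\Delta_w=\Delta_{F_w}$. The Jacobian of $p$ is $\nabla p$. A *cube* is a closed dyadic subcube $Q$ of $[0,1]^d$. Its side is $h_Q$, and $3Q$ is its concentric triple.

The spectral density $S$ of $p$ is continuous and positive definite. Hence the Cameron–Martin space $\mathcal H$ contains every Schwartz function with compactly supported Fourier transform. We call such functions *band-limited*. If $\nu<\infty$, then (2) gives
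$$cI\preceq(1+|\xi|^2)^{\nu+d/2}S(\xi)\preceq CI,$$
so $\|\cdot\|_{\mathcal H}$ is equivalent to the Sobolev norm of order $\nu+d/2$. In particular, for smooth compactly supported $\phi$,
$$\|h^\nu\phi((\cdot-a)/h)\|_{\mathcal H}\le C_\phi\qquad(0<h\le C).\tag{4}$$

We use Dudley's bound, the Borell–TIS inequality and the support theorem for Gaussian measures [25, Chapter 2]. We also use the Cameron–Martin formula: for $\psi\in\mathcal H$ there is $Z_\psi\sim\mathcal N(0,\|\psi\|_{\mathcal H}^2)$, linear in $\psi$, such that
$$\mathbb E\,\Phi(p+\psi)=\mathbb E\big[\Phi(p)\exp(Z_\psi-\|\psi\|_{\mathcal H}^2/2)\big].\tag{5}$$

### 6.1 Properties of the Gaussian process

**Lemma 1.** *Let $\nu<\infty$. There is a random variable $\Lambda$, not depending on $T$, with $\mathbb P(\Lambda>z)\le Ce^{-cz^2}$, such that the following hold on $[-1,2]^d$ for all $h\in[1/(2T),1]$.*

- *(P1) $|p|\le\Lambda$ and $\|\nabla p\|\le\Lambda$.*
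- *(P2) $\|\nabla p(x)-\nabla p(y)\|\le\Lambda\ell^2(h+|x-y|)^{\kappa-1}$.*
- *(P3) For each cube $Q$ of side $h$, some polynomial $P_Q$ of degree at most $\lfloor\nu\rfloor$ satisfies $|p-P_Q|+h\|\nabla p-\nabla P_Q\|\le\Lambda\ell^2h^\nu$ on $3Q$.*

*If $\nu>2$, then $p$ is $C^2$. If $\nu=\infty$, all of this holds with $3$ in place of $\nu$. In that case, with probability at least $1-T^{-5}$, $p$ is also within $1/T$ of a polynomial of degree at most $\ell$ on $[0,1]^d$.*

*Proof.* Write $p=\sum_{j\ge0}p_j$, where $p_0$ carries the frequencies $|\xi|\le1$ and $p_j$ carries $2^{j-1}<|\xi|\le2^j$. A derivative of $p_j$ of order $i$, multiplied by $2^{j(\nu-i)}$, has bounded variance and canonical metric at most $C2^j|x-y|$. Dudley's bound, Borell–TIS and a union bound over $j$ give a variable $\Lambda_0$ with Gaussian tails such that
$$\|\nabla^ip_j\|_\infty\le\Lambda_0\sqrt{j+1}\,2^{j(i-\nu)}\qquad(j\ge0,\ i\le\lfloor\nu\rfloor+1).$$
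Summation gives (P1) and the $C^2$ claim, with $\Lambda=C\Lambda_0$. For (P2), put $\rho=h+|x-y|$ and use
$$\sum_j\sqrt{j+1}\,\min\{2^{j(1-\nu)},\rho2^{j(2-\nu)}\}\le C\ell^2\rho^{\kappa-1}.$$
For (P3), take the Taylor polynomial of $\sum_{2^j\le1/h}p_j$ at the center of $Q$. Since $\lfloor\nu\rfloor+1>\nu>1$, the Taylor remainder and the omitted frequencies each contribute at most $C\Lambda_0\sqrt\ell\,h^\nu$.

Only the upper bound on $S$ was used, so the argument covers RBF kernels. For these, derivatives of order $i\ge1$ have standard deviation at most $C^i\sqrt{i!}$. By Sobolev embedding, their expected suprema obey a bound of the same form. The Taylor remainder of degree $\lfloor\ell\rfloor$ thus has expected supremum at most $C^\ell/\sqrt{\lfloor\ell\rfloor!}$, which is below every power of $1/T$. Markov's inequality finishes the proof. ∎

The next lemma says that a single reward function has few near-optimal cells.

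**Lemma 2.** *Let $\nu<\infty$, $|u|=1$, and let $h\ge1/T$ be dyadic. With probability at least $1-Ce^{-\ell^2}$, at most $\ell^C$ cubes of side $h$ meet $\{\Delta_u\le\ell^4h^\nu\}$.*

*Proof.* It suffices to treat the level $\ell^{-2}h^\nu$. Indeed, we can apply that case at a dyadic scale $h'\in[\ell^6h,2\ell^6h)$ and subdivide. If $h'>1$, there are only $\ell^C$ cubes of side $h$ in total.

Split the cubes meeting $\mathcal X$ into $3^d$ classes by their indices modulo $3$, and fix one class. Let $\phi$ be smooth, equal to $1$ on $[0,1]^d$ and supported in $(-1,2)^d$. Put $\psi_Q=c_0h^\nu\phi((\cdot-x_Q)/h)u$, where $x_Q$ is the lower corner of $Q$.

These functions have disjoint supports. The Sobolev norm of $\sum a_Q\psi_Q$ of integer order $i$ is therefore at most $C_ic_0h^{\nu+d/2-i}|a|$. By interpolation, $\|\sum a_Q\psi_Q\|_{\mathcal H}\le|a|$ for a small constant $c_0$. For independent standard normals $Z_Q$, the covariance of $\sum Z_Q\psi_Q$ is thus dominated by that of $p$. So we may write $p=p^\flat+\sum Z_Q\psi_Q$, with $p^\flat$ independent of $(Z_Q)$.

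Condition on $p^\flat$. The variables $Y_Q=(c_0h^\nu)^{-1}\max_{Q\cap\mathcal X}F_u$ are then independent normals of unit variance. Every cube to be counted has $Y_Q\ge\max_{Q'}Y_{Q'}-1/\ell$. We may assume that the class has more than $\ell^2$ cubes, and choose $y$ with $\sum_Q\mathbb P(Y_Q>y)=\ell^2$. Then $\max_QY_Q>y$, except with probability $e^{-\ell^2}$.

The standard normal hazard rate is at most $\ell+1$ on $(-\infty,\ell]$. Hence
$$\sum_Q\mathbb P(Y_Q>y-1/\ell)\le e^2\ell^2+T^de^{-(\ell-1)^2/2}\le8\ell^2.$$
By Chernoff's bound, at most $15\ell^2$ of the $Y_Q$ exceed $y-1/\ell$, except with probability $e^{-\ell^2}$. ∎

We next count the cells that are optimal for some context.

**Lemma 3.** *Let $\nu<\infty$, and let $U$ be a finite set of unit vectors satisfying the covering bound in Definition 1. For dyadic $h\ge1/T$, the expected number of cubes of side $h$ that contain a maximizer of some $F_u$, $u\in U$, is at most $\ell^Ch^{-D}$.*

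*Proof.* Call $x\in\mathcal X$ a *soft maximizer* of $F$ if
$$F(y)-F(x)\le2\ell^{-2}(h+|y-x|)^\kappa\qquad\text{for all }y\in\mathcal X.$$

*Step 1.* Fix a unit vector $u'$ and $v\in\mathbb R^d$, and let $F(y)=F_{u'}(y)+v^\top y$. We show that the expected number of cubes containing a soft maximizer of $F$ is at most $C$.

Let $q(y)$ be $(h^2+|y|^2)^{\kappa/2}$ times a fixed smooth cutoff equal to $1$ on $[-1,1]^d$. If $\kappa=2$, then $\|qu'\|_{\mathcal H}\le C$. If $\kappa=\nu<2$, the derivatives of $q$ of order $i$ are $O((h+|y|)^{\nu-i})$. A dyadic partition of unity then splits $q$ into $O(\ell)$ pieces of the form (4), with uniform constants. In both cases $\|qu'\|_{\mathcal H}\le C\ell$.

For a cube $Q$ with center $z$, let $\psi=-8\ell^{-2}q(\cdot-z)u'$, so that $\|\psi\|_{\mathcal H}\le C/\ell$. Suppose that $x\in Q$ is a soft maximizer. Whenever $\rho=|y-z|\ge4\sqrt{1+d}\,h$,
$$q(y-z)-q(x-z)\ge\tfrac34\rho^\kappa,\qquad(h+|y-x|)^\kappa\le\tfrac94\rho^\kappa.$$
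After $p$ is replaced by $p+\psi$, every such $y$ is therefore strictly worse than $x$.

Let $E_Q$ be the event that all maximizers of $F$ lie within $4\sqrt{1+d}\,h$ of $z$. By (5) and Hölder's inequality with exponent $\ell$,
$$\mathbb P(Q\text{ contains a soft maximizer})\le e^{(\ell-1)\|\psi\|_{\mathcal H}^2/2}\,\mathbb P(E_Q)^{1-1/\ell}\le C\,\mathbb P(E_Q)^{1-1/\ell}.$$
At most $C$ of the events $E_Q$ occur together, and there are at most $T^d$ cubes. By concavity, the sum over $Q$ is at most $CT^{d/\ell}=Ce^d$.

*Step 2.* The event $\Lambda>\ell$ contributes at most $CT^de^{-c\ell^2}$ to the expectation, so assume $\Lambda\le\ell$. Let $x$ maximize $F_u$ with $u\in U$. We give two deterministic families to which Step 1 applies.

First, take $u'$ from a net of $U$ with $|u-u'|\le\ell^{-3}h^{\kappa-1}$. By (P1), $x$ is a soft maximizer of $F_{u'}$. The net has at most $\ell^Ch^{-d_{\mathcal G}(\kappa-1)}$ points.

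Second, take $u'$ from an $\ell^{-5}$-net of $U$ and put $w=\nabla p(x)^\top(u-u')$, so that $|w|\le1$. Take $v$ from a net of the unit ball with $|v-w|\le\ell^{-2}h^{\kappa-1}$. For $F(y)=F_{u'}(y)+v^\top y$,
$$F(y)-F(x)=\big[F_u(y)-F_u(x)\big]-(u-u')^\top\big[p(y)-p(x)-\nabla p(x)(y-x)\big]+(v-w)^\top(y-x).$$
The first term is nonpositive. By (P2) and the choice of $v$, each of the others is at most $\ell^{-2}(h+|y-x|)^\kappa$. So $x$ is a soft maximizer of $F$. There are at most $\ell^Ch^{-d(\kappa-1)}$ pairs $(u',v)$.

Summing Step 1 over the smaller family proves the lemma. ∎

The last property says that an error of slope $\lambda$ costs only $O(\lambda^2)$ on average.

**Lemma 4.** *For $|u|=1$, $\lambda>0$ and a maximizer $x^*$ of $F_u$, let*
$$\Psi_u(\lambda)=\max_{x\in\mathcal X}\{\lambda|x-x^*|-\Delta_u(x)\}.$$
*Then $\mathbb E\Psi_u(\lambda)\le C\lambda^2$.*

*Proof.* The case $\lambda\ge1$ is trivial. Take a band-limited $\varphi:\mathbb R^d\to\mathbb R^d$ with $\|\nabla\varphi-I\|\le1/2$ on $[0,1]^d$. One is obtained by dilating any band-limited map whose Jacobian at $0$ is $I$. Then $|x-x^*|\le2\sqrt d\max_j|\varphi_j(x)-\varphi_j(x^*)|$.

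Put $b=2\sqrt d\lambda$ and $\Phi_j(a)=\max_{\mathcal X}(F_u+a\varphi_j)$. The $2d$ quantities $\Phi_j(\pm b)-\Phi_j(0)\mp b\varphi_j(x^*)$ are nonnegative, and the largest is at least $\Psi_u(\lambda)$. Hence
$$\Psi_u(\lambda)\le\sum_j\big[\Phi_j(b)+\Phi_j(-b)-2\Phi_j(0)\big].$$
Let $\psi=b\varphi_ju$ and $v=\|\psi\|_{\mathcal H}^2\le C\lambda^2$. By (5) and Cauchy–Schwarz, the $j$-th term has expectation
$$\mathbb E\big[\Phi_j(0)\,(e^{Z_\psi-v/2}+e^{-Z_\psi-v/2}-2)\big]\le2(\mathbb E\Lambda^2)^{1/2}\sqrt{\cosh v-1}\le C\lambda^2.\qquad∎$$

### 6.2 Proof of Theorem 1

We begin with an information ratio bound that does not require Gaussianity.

**Lemma 5.** *Let $F$ be a bounded random continuous function on $\mathcal X$, and let $\chi$ be a random element. Let $A\sim\pi$ be a random point of $\mathcal X$, conditionally independent of $F$ given $\chi$. Put*
$$G=\mathbb E[F\mid\chi]-\mathbb EF,\qquad r=\mathbb E\!\int\Delta_F\,d\pi,\qquad V=\mathbb E\!\int G^2\,d\pi.$$
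*Let $\mathcal V$ be an $n_0$-dimensional space of polynomials, and let $e_Q,\tau\ge0$ be deterministic. Suppose that almost surely:*

1. *On each set $Q\cap\mathcal X$, the function $F$ is uniformly within $e_Q$ of an element of $\mathcal V$.*
2. *$[0,1]^d$ splits into at most $n_1$ cubes, which may depend on $F$, with $8\sqrt{n_0}\,e_Q\le\Delta_F+\tau$ on each $Q\cap\mathcal X$.*

*Then $r\le2\,\mathbb E\Delta_F(A)+2\sqrt{n_0n_1V}+\tau$.*

*Proof.* Conditional independence gives $r=\mathbb E\Delta_F(A)+\mathbb EG(A)$.

Choose one realization $F_0$ that satisfies condition 2 and has $\int\Delta_{F_0}\,d\pi\le r$. Fix its partition, assigning each boundary point to one cube. This partition is deterministic, and
$$8\sqrt{n_0}\sum_Q\pi(Q)e_Q\le r+\tau.\tag{6}$$

Fix a cell with $\pi(Q)>0$, and let $\|\cdot\|_Q$ be the norm of $L^2(\pi(\cdot\mid Q))$. Condition 1 is preserved by averaging, so on this cell $G$ is within $2e_Q$ of a random $P\in\mathcal V$. For an orthonormal basis $(\phi_j)$ of $\mathcal V$ in this $L^2$ space, we have $|P(A)|\le\|P\|_Q(\sum_j\phi_j(A)^2)^{1/2}$ almost surely on $\{A\in Q\}$. Cauchy–Schwarz and the triangle inequality give
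$$\mathbb E[G(A)\mid A\in Q]\le\sqrt{n_0}\,\mathbb E\big[\|G\|_Q^2\mid A\in Q\big]^{1/2}+4\sqrt{n_0}\,e_Q.$$
Moreover,
$$\sum_Q\pi(Q)^2\,\mathbb E\big[\|G\|_Q^2\mid A\in Q\big]=\sum_Q\mathbb E\Big[\mathbf 1_{A\in Q}\int_QG^2d\pi\Big]\le V.$$
Multiply the first bound by $\pi(Q)$ and sum. Cauchy–Schwarz and (6) give $\mathbb EG(A)\le\sqrt{n_0n_1V}+(r+\tau)/2$. Rearranging proves the lemma. ∎

**Proof of part (a).** Fix $\eta$. We may assume $\eta\ge1/T$, since raising $\eta$ to $1/T$ increases the expression in the infimum by at most $1$. Let $\hat g$ be the first center of a minimal $\eta$-cover that lies within $\eta$ of $g$. Write $g_t=g(\theta_t)$ and $u_t=g_t/|g_t|$, and let $x_t^*$ be the maximizer of $f_t$.

*Step 1: a good event.* Let $E$ be the event that $\Lambda\le\ell$ and the following holds.

- If $\nu<\infty$: the bound of Lemma 2 holds for every dyadic $h\ge1/T$ and every $u_t$ with $t\le T$, $g_t\ne0$.
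- If $\nu=\infty$: the polynomial approximation at the end of Lemma 1 holds.

Since $\omega$ and $p$ are independent, $\mathbb P(E^c)\le T^{-4}$.

Let $\chi$ be a function of $(\omega,p)$ that includes $\hat g$ and $\mathbf 1_E$. We specify it in Step 4. Let $\mathbb E_t$ and $\mathbb P_t$ be conditional on $\mathcal F_t=\sigma(\mathcal D_{t-1},\theta_t)$. Given $\mathcal F_t$, the decision $x_t$ is independent of $(\omega,p)$ and has the same law $\pi$ as $x_t^*$.

Let $(\omega',p')$ be a conditionally independent copy of $(\omega,p)$ given $(\mathcal F_t,\chi)$. Let $A_t$ be the maximizer of its reward $f_t'$. Put
$$\bar f=\mathbb E_tf_t,\qquad f^\chi=\mathbb E_t[f_t\mid\chi],\qquad V_t=\mathbb E_t\!\int(f^\chi-\bar f)^2d\pi.$$

*Step 2: one round.* Lemma 5 needs the scale of the reward, so we divide the outcomes into $O(\ell)$ strata. The *bad* stratum is $E^c$. The *small* stratum is $E\cap\{|\hat g(\theta_t)|<2\eta\}$. The remaining *regular* strata are indexed by $i=\lfloor\log_2(1/|\hat g(\theta_t)|)\rfloor$. Given $\mathcal F_t$, the stratum is determined by $\chi$.

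Let $w_i$ be the $\mathbb P_t$-probability of a stratum. Conditionally on it, let $\mathbb E_{t,i}$ be the expectation, $\pi_i$ the law of $x_t^*$, and $\bar f_i$ the mean of $f_t$. Set
$$r_i=\mathbb E_{t,i}\!\int\Delta_{f_t}d\pi_i,\qquad V_{t,i}=\mathbb E_{t,i}\!\int(f^\chi-\bar f)^2d\pi_i.$$
Since $\pi=\sum_iw_i\pi_i$,
$$\mathbb E_t\Delta_{f_t}(x_t)=\sum_iw_i\Big(r_i+\int(\bar f_i-\bar f)\,d\pi_i\Big)\le\sum_iw_i\big(r_i+\sqrt{V_{t,i}}\big),\qquad\sum_iw_i^2V_{t,i}\le V_t.\tag{7}$$

On a regular stratum, $|g_t|\in[\varrho/8,\varrho]$ with $\varrho=2^{1-i}$. We apply Lemma 5 there, with $F=f_t$ and $A=A_t\sim\pi_i$.

If $\nu<\infty$, take polynomials of degree at most $\lfloor\nu\rfloor$. By (P3) we may take $e_Q=\varrho\ell^3h_Q^\nu$ when $h_Q\ge1/(2T)$; smaller cubes are never used. Starting from $[0,1]^d$, split a cube whenever $h_Q>1/T$ and it meets $\{\Delta_{u_t}\le\ell^4h_Q^\nu\}$. On $E$ this yields at most $\ell^C$ cubes. Each final cube either has $h_Q\le1/T$ or satisfies
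$$\Delta_{f_t}\ge\varrho\ell^4h_Q^\nu/8\ge8\sqrt{n_0}\,e_Q.$$
If $\nu=\infty$, take polynomials of degree at most $\ell$, $e_Q=1/T$ and the trivial partition.

In both cases the conditions hold with $n_0n_1\le\ell^C$ and $\tau\le\ell^C/T$. The variance in Lemma 5 is at most $V_{t,i}$. Therefore
$$r_i\le2\,\mathbb E_{t,i}\Delta_{f_t}(A_t)+\ell^C\big(\sqrt{V_{t,i}}+1/T\big).$$

On the small stratum, $\underline g\le|g_t|<3\eta$, so $r_i\le6\eta\ell\le24\ell\eta^2/(\eta+\underline g)$. On the bad stratum, $w_ir_i\le2\,\mathbb E_t[\Lambda\mathbf 1_{E^c}]$, whose mean is at most $CT^{-2}$.

Substitute these bounds in (7), and apply Cauchy–Schwarz over strata and rounds. With $\delta_t=\mathbb E[\Delta_{f_t}(A_t)\mathbf 1_{\rm regular}]$, we obtain
$$\mathbb E\mathcal R_T\le\ell^C\Big(\sqrt{T\textstyle\sum_t\mathbb EV_t}+\frac{T\eta^2}{\eta+\underline g}+1\Big)+2\sum_t\delta_t.\tag{8}$$

*Step 3: from variance to information.* Let $\bar y_t$ be $y_t$ clipped to $[-\ell,\ell]$. Given $(\mathcal F_t,x_t)$, Pinsker's inequality bounds the variance of $\mathbb E_t[\bar y_t\mid\chi,x_t]$ by $2\ell^2$ times the conditional information between $\chi$ and $y_t$. Hence
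$$\mathbb EV_t\le4\ell^2I(\chi;y_t\mid\mathcal F_t,x_t)+2\,\mathbb E(\Lambda+|\epsilon_t|-\ell)_+^2.$$
The chain rule gives
$$\textstyle\sum_t\mathbb EV_t\le4\ell^2I(\chi;\mathcal D_T)+1.\tag{9}$$

*Step 4: two choices of $\chi$.* On a regular stratum, $|g_t|\ge\max\{\eta,\underline g\}$, $g_t'\ne0$ and $|g_t-g_t'|\le2\eta$. Also, $f_t'(A_t)\ge f_t'(x_t^*)$ and $f_t-f_t'=(g_t-g_t')^\top p'+g_t^\top(p-p')$. Dividing by $|g_t|$ and using (P1) gives
$$\Delta_{u_t}(A_t)\le\frac{2\eta\ell}{|g_t|}|A_t-x_t^*|+\big|(p-p')(x_t^*)-(p-p')(A_t)\big|.\tag{10}$$
We will combine this with the implication
$$\Delta_{u_t}(A_t)\le\lambda|A_t-x_t^*|+b\quad\Longrightarrow\quad\Delta_{u_t}(A_t)\le\Psi_{u_t}(2\lambda)+2b,\tag{11}$$
which follows by writing $\Delta=2\Delta-\Delta$. Below, $\lambda$ depends only on $\omega$. As $\Psi\ge0$, we may drop the indicator in $\delta_t$ and apply Lemma 4 conditionally on $\omega$.

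*First choice: $\chi=(\hat g,\mathbf 1_E,p)$.* Here $p'=p$, so (10) and (11) give $\delta_t\le C\ell^2\eta^2/(\eta+\underline g)$. Independence of $p$ and $\omega$ gives $I(p;\mathcal D_T)\le I(p;\mathcal D_T\mid\omega)$. The latter is the expected Gaussian information gain of the realized design, which is at most $\gamma_T$. Thus
$$I(\chi;\mathcal D_T)\le\log(2N(\eta))+\gamma_T.$$
Now (8) and (9) give the bound with $\sqrt{T(1+\gamma_T)}$.

This also settles $\nu=\infty$. In that case the reward kernel is a finite sum of kernels $a(\theta)a(\theta')k_j(x-x')$ with $|a|\le C$. Subadditivity of the information gain [3] and the RBF bound of [2] give $\gamma_T\le C\ell^{d+1}$.

*Second choice, for $\nu<\infty$.* Take a dyadic $h\asymp T^{-1/(2\zeta+D)}$. On $E$, list the cubes of side $h$ that contain some $x_t^*$ with $t\le T$ and $g_t\ne0$. For each, record $P_Q$ from (P3) in the coordinates $(x-x_Q)/h$, where its coefficients are at most $C\ell^3$. Round them to multiples of $T^{-\nu}$, so that (P3) still holds with right side $2\ell^3h^\nu$. On $E^c$ the list is empty. Let $\chi$ consist of $\hat g$, $\mathbf 1_E$ and this list.

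Each entry takes $C\ell$ bits in a prefix-free code. Entropy is at most the expected code length, so Lemma 3, applied given $\omega$, yields
$$I(\chi;\mathcal D_T)\le\log N(\eta)+\ell^Ch^{-D}.$$

On a regular stratum, both $x_t^*$ and $A_t$ lie in listed cubes. For each listed $Q$, we have $|p-p'|+h\|\nabla p-\nabla p'\|\le4\ell^3h^\nu$ on $3Q$. If $|A_t-x_t^*|\le h$, the segment between the two points lies in one such $3Q$. The last term of (10) is therefore at most
$$8\ell^3\min\{h^\nu,\ h^{\nu-1}|A_t-x_t^*|\}.$$
Apply (11), using the first entry of the minimum when $\nu\le2$ and the second when $\nu>2$. This gives
$$\delta_t\le\ell^C\Big(\frac{\eta^2}{\eta+\underline g}+h^\zeta\Big).$$
Since $\sqrt{Th^{-D}}+Th^\zeta\le CT^\alpha$, (8) and (9) complete the proof of (a). ∎

**Proof of part (b).** Let $\mathcal G_0\subset\mathcal G$ be a finite $T^{-3}$-net. Partition $\Theta$ into finitely many measurable sets on which every member of $\mathcal G_0$ varies by at most $T^{-3}$. Let $\Theta_0$ contain one representative of each set. Then $\Omega_0=\mathcal G_0\times\Theta_0^T$ is a finite set of instances.

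For a prior $\Pi$ with full support on $\Omega_0$, let $v_\Pi\in[0,CT]^{\Omega_0}$ list the expected regrets of NN-AGP-PS on these instances. Part (a) gives $\langle\Pi,v_\Pi\rangle\le B_T$. Such priors are dense in the simplex. By the minimax theorem, some finite convex combination of the vectors $v_\Pi$ has all entries at most $B_T+1$. Draw $\Pi$ with these weights, and run NN-AGP-PS on the representatives of the observed contexts.

The mean rewards of any instance differ by at most $2\Lambda T^{-3}$ from those of its rounded instance in $\Omega_0$. Given $p$, Pinsker's inequality bounds the total variation between the two laws of $(x_t,y_t)_{t\le T}$ by $C\Lambda T^{-5/2}$. Since $\mathcal R_T\le2\Lambda T$, the expected regrets differ by $O(1)$. Enlarging $C$ proves (b). ∎

### 6.3 Proof of Theorem 2

We first construct an event on which the reward is close to a tilted paraboloid. In part (i), put $u_0=\iota(0)$. In part (ii), put $s=1$ and $\iota(z)=u_0+zv_0$, with $v_0$ linearly independent of $u_0$.

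Translate $\mathcal X$ so that $B(0,2r_0)\subset\mathcal X$. Let $b_0,\ldots,b_s\in\mathbb R^m$ be dual to $\iota(0),\partial_1\iota(0),\ldots,\partial_s\iota(0)$, and set
$$p^\circ(x)=\big(1-\tfrac12|x|^2\big)b_0+\sum_{j=1}^sx_jb_j.$$
Let $E_0$ be the event that $\Lambda\le C$ and that $p$ is sufficiently close to $p^\circ$ in $C^1(\mathcal X)$, or in $C^2(\mathcal X)$ if $\nu>2$. Band-limited functions approximate $p^\circ$ in these norms. By the support theorem, $\pi_0=\mathbb P(E_0)>0$ for large $C$.

On $E_0$, the following hold for $w$ in a fixed neighborhood of $u_0$ and $z,z'$ in a fixed neighborhood of $0$.

- (E1) $w^\top b_0\in[1/2,2]$, $\max F_w\ge1/2$, and $\Delta_w(x)\ge c$ whenever $|x|\ge r_0$.
- (E2) $|\nabla F_{\iota(z)}(x)-\nabla F_{\iota(z')}(x)|\ge|z-z'|/2$ on $\mathcal X$.
- (E3) If $\nu>2$, then $-2I\preceq\nabla^2F_w\preceq-I/2$. So $F_w$ has a unique maximizer $a_w$, which is interior, with $\Delta_w(x)\ge|x-a_w|^2/4$ and $|\nabla F_w(x)|\le2|x-a_w|$.

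**Proof of part (i).** Fix the given $g$, and let $h=T^{-1/(2\zeta+D)}$. Take a grid of spacing $8h^{\kappa-1}$ in the neighborhood of $0\in\mathbb R^s$. It has $M\asymp h^{-D}$ points. Let $z_t$ cycle through the grid, and choose $\theta_t$ with $g_t=\iota(z_t)$. Each grid point occurs between $T/(2M)$ and $2T/M$ times.

Let $\varsigma_t$ be the posterior standard deviation of $\partial_1f_t(x_t)$ before $y_t$ is observed. For each realized design and every $\psi\in\mathcal H$,
$$\varsigma_t^2\ge\frac{(g_t^\top\partial_1\psi(x_t))^2}{\|\psi\|_{\mathcal H}^2+\sigma_\epsilon^{-2}\sum_{i<t}(g_i^\top\psi(x_i))^2}.$$
To see this, let $L$ and $L_i$ be the functionals in the numerator and denominator. Then $\varsigma_t^2=\min_a\{\|L-\sum_ia_iL_i\|_{\mathcal H^*}^2+\sigma_\epsilon^2|a|^2\}$, and Cauchy–Schwarz applies. The inequality is deterministic, so $\psi$ may depend on $p$ and on the design.

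Take a smooth $\phi$ supported in the open unit ball, with $|\phi(y)|\le|y|$ and $\phi(y)=y_1$ for $|y|\le1/2$. Use $\psi=h^\nu\phi((\cdot-a)/h)b_0$ and (4). Whenever $|x_t-a|<h/2$, we get
$$\varsigma_t^2\ge\frac{c\,h^{2\nu-2}}{1+J(a)},\qquad J(a)=h^{2\nu-2}\sum_{i\le T:\ |x_i-a|<h}|x_i-a|^2.\tag{12}$$

Call round $t$ *lucky* if $|\partial_1f_t(x_t)|<\pi_0\varsigma_t/32$. The posterior is Gaussian because $g$ is fixed, so each round is lucky with probability at most $\pi_0/32$. By Markov's inequality, with probability at least $\pi_0/2$ the event $E_0$ holds and at most $T/16$ rounds are lucky. It suffices to show that $\mathcal R_T\ge cTh^\zeta\ell^{-C}$ on this event.

*Case $\nu>2$.* Write $a(z)=a_{\iota(z)}$. By (E2) and (E3), these maximizers are $2h$-separated on the grid. If $|x_i-a(z)|<h$, then
$$|x_i-a(z)|^2\le|x_i-a(z_i)|^2\le4\Delta_{f_i}(x_i).$$
Suppose that $\mathcal R_T\le c_1Th^\zeta$ for a small $c_1$, since otherwise we are done. Then $\sum_zJ(a(z))\le4c_1Th^{2\zeta}\le M/2$. So at least $T/4$ rounds have $J(a(z_t))\le1$.

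A round with $|x_t-a(z_t)|\ge h/2$ has regret at least $h^2/16\ge h^\zeta/16$, so there are at most $T/16$ such rounds. After removing these and the lucky rounds, at least $T/8$ remain. By (12), each has $|\nabla f_t(x_t)|\ge ch^{\nu-1}$. By (E3), each then has regret at least $ch^\zeta$.

*Case $1<\nu\le2$.* Put $\lambda=h^{\nu-1}$, and call a round *flat* if $|\nabla f_t(x_t)|\le\lambda$. Tile space with boxes of side $h$. By (E2) and (P2), two flat rounds in the same box satisfy $|z_t-z_{t'}|\le C\ell^2\lambda$. Each box therefore contains at most $n=C\ell^{2s}h^{-2\nu}$ flat rounds.

Call a box *crowded* if it and its neighbors contain more than $4\cdot3^dn$ of the $T$ decisions. There are at most $T/(4n)$ crowded boxes, and together they contain at most $T/4$ flat rounds. If $x_t$ lies in an uncrowded box, then $J(x_t)\le C\ell^{2s}$. Apply (12) with $a=x_t$ and remove the lucky rounds. Counting also the rounds that are not flat, at least $T/2$ rounds have
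$$|\nabla f_t(x_t)|\ge c\lambda\ell^{-s}.$$

Consider such a round. If $|x_t|\ge r_0$, its regret is at least $c$ by (E1). Otherwise move from $x_t$ in the gradient direction by $h'=h\ell^{-(s+3)/(\nu-1)}$. By (P2) at scale $h'$, the gradient changes by at most $C\lambda\ell^{-s-1}$ along the way. The reward thus increases by at least $c\lambda\ell^{-s}h'\ge ch^\nu\ell^{-C}$, which bounds the regret of the round from below. ∎

**Proof of part (ii).** After decreasing $\eta$, we may assume $\eta\le c_1(M/T)^{1/4}$ for a small $c_1$. It then suffices to prove the bound $cT\eta^2$. Cycle through the $M$ contexts, and draw the values of $g$ at them independently and uniformly from $B(u_0,\eta)$. Condition on a path $p$ in $E_0$.

Let $a=a_{u_0}$, and let $v$ be the unit vector in the direction of
$$v_0-\frac{v_0^\top p(a)}{u_0^\top p(a)}\,u_0.$$
Then $F_v(a)=0$. Since $\nabla F_{u_0}(a)=0$, (E1) and (E2) give $|\nabla F_v(a)|\ge c$. A perturbation in the direction $v$ therefore moves the maximizer but is hard to detect near it.

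Fix one context, occurring $n\le2T/M$ times, and fix the values of $g$ at the others. Compare the values $w\in B(u_0,\eta/2)$ and $w'=w+\eta v/2$ at this context. Strong concavity gives $|a_w-a|\le C\eta$. Hence $|\nabla F_{w'}(a_w)|=\frac\eta2|\nabla F_v(a_w)|\ge c\eta$, and $|a_w-a_{w'}|\ge c\eta$ by (E3). For every $x\in\mathcal X$ we obtain
$$\Delta_w(x)+\Delta_{w'}(x)\ge c\eta^2,\qquad(F_w(x)-F_{w'}(x))^2\le C\eta^2|x-a|^2\le C\eta^2\big(\Delta_w(x)+\eta^2\big).\tag{13}$$

Let $R(w)$ be the expected regret in the $n$ rounds of this context. If $R(w)\le n\eta^2$, the second bound in (13) shows that the Kullback–Leibler divergence between the two laws of the data is at most $Cn\eta^4\le1$. Their total variation is then at most $2^{-1/2}$, and the first bound in (13) gives
$$R(w)+R(w')\ge cn\eta^2.$$
This inequality is trivial if $R(w)>n\eta^2$.

Integrate over $w\in B(u_0,\eta/2)$. This ball and its translate by $\eta v/2$ both lie in $B(u_0,\eta)$, and each has a fraction $2^{-m}$ of its volume. The average regret at this context is thus at least $cn\eta^2$. Summing over contexts and multiplying by $\pi_0$ gives average regret at least $cT\eta^2$. Some fixed $g\in\mathcal G$ attains at least this average. ∎
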